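# A short proof of strong consistency for autoregressive predictors in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Ruiz-Medina and Álvarez-Liébana [2019a] gave an exponential bound, and deduced strong consistency in $\mathcal L(B)$, for the componentwise estimator of the autocorrelation operator of an autoregressive process in a separable Banach space $B$. This note gives a short proof of that theorem. Errors are measured as operators from Kuelbs' Hilbert space into $B$, and one identity between spectral projections replaces the analysis of individual eigenvectors. Only the inequalities of Weyl and McDiarmid are quoted. The assumptions are weaker than the original ones, and the bound is sharper, since it involves a single spectral gap.

*Key words:* ARB(1) processes, exponential bounds, plug-in prediction, spectral projections, strong consistency.

## 1. Introduction

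Autoregressive equations are a basic model for serial dependence in Functional Data Analysis. The monograph by Bosq [2000] develops their theory, and estimates the autocorrelation operator $\rho$ by projection onto the leading empirical eigenvectors of the autocovariance operator. For Hilbert-valued processes, Ruiz-Medina and Álvarez-Liébana [2019b] study this componentwise estimator in the trace norm. Mas and Roche [2026] obtain minimax prediction rates for a ridge-type alternative.

In the Banach space setting, Bosq [2000] treats $\mathcal C([0,1])$, and Rachedi and Mourid [2003] consider sieve estimators. Labbas and Mourid [2002] embed an arbitrary separable space $B$ in the Hilbert space $\widetilde H$ of Kuelbs [1970], and obtain consistency in $\mathcal L(\widetilde H)$. Consistency in $\mathcal L(B)$ is the main theorem of Ruiz-Medina and Álvarez-Liébana [2019a, Section 5], cited below as [RA]. Their proof, the only one we know, passes through a chain of seven embedded spaces, the uniform convergence of the covariance kernel, and the convergence of the empirical eigenvectors in $B$. It also relies on the exponential and eigenvector bounds of Bosq [2000].

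The present proof has three short steps: a tail bound for the empirical covariances in $\mathcal L(\widetilde H,B)$, a deterministic perturbation bound in the same norm, and a compactness argument for the bias. The passage from $\widetilde H$ to $B$ rests on the inequality $\|Ch\|_B\le M\|C^{1/2}h\|_{\widetilde H}$, which holds for the covariance operator $C$ of any variable bounded by $M$.

Several of the ideas come from earlier work. Identity (8) below is the one behind the $\sin\Theta$ theorem of Davis and Kahan [1970]. Cape, Tang and Priebe [2019, Theorems 3.1 and 3.7] use such a decomposition in the two-to-infinity matrix norm, the finite-dimensional analogue of our norm. Zwald and Blanchard [2005] combine concentration of the empirical covariance with a single-gap bound on projections, for independent Hilbert-valued data. The rearrangement (10) is standard in the Hilbert case (compare Ruiz-Medina and Álvarez-Liébana [2019b]).

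Section 2 fixes the notation. Section 3 states the assumptions and three lemmas, which are proved in Section 4. The theorem follows in Section 5. Section 6 gives two examples, and Section 7 some closing comments.

## 2. Preliminaries

Let $(B,\|\cdot\|)$ be a real separable Banach space, and consider the ARB(1) equation
$$X_n=\rho X_{n-1}+\varepsilon_n,\qquad n\in\mathbb Z.$$
The $\varepsilon_n$ are independent, identically distributed, centred and square integrable, and $\rho\in\mathcal L(B)$ satisfies $\|\rho^{j_0}\|<1$ for some $j_0\ge1$. Then $R=\sum_{j\ge0}\|\rho^j\|$ is finite, and the stationary solution is
$$X_n=\sum_{j\ge0}\rho^j\varepsilon_{n-j}.\tag{1}$$

Fix functionals $F_m\in B^*$ with $\|x\|=\sup_{m\ge1}|F_m(x)|$ for all $x\in B$, and weights $t_m>0$ with sum one. Kuelbs' space $\widetilde H$ is the completion of $B$ for the inner product
$$\langle x,y\rangle=\sum_{m\ge1}t_mF_m(x)F_m(y).$$
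Its norm is written $|\cdot|$, so that $|x|\le\|x\|$ on $B$.

We write $\|T\|$, $|T|$ and $\|T\|_*$ for the operator norms in $\mathcal L(B)$, $\mathcal L(\widetilde H)$ and $\mathcal L(\widetilde H,B)$, respectively. For $T\in\mathcal L(\widetilde H,B)$, $U\in\mathcal L(B)$ and $V\in\mathcal L(\widetilde H)$,
$$\max(\|T\|,|T|)\le\|T\|_*,\qquad \|UTV\|_*\le\|U\|\,\|T\|_*\,|V|.\tag{2}$$
For $x,y\in B$, the operator $x\otimes y:h\mapsto\langle x,h\rangle y$ has norm $\|x\otimes y\|_*=|x|\,\|y\|$. The covariance operators and, for $n\ge2$, their empirical versions are
$$C=\mathrm E(X_0\otimes X_0),\qquad D=\mathrm E(X_0\otimes X_1)=\rho C,$$
$$C_n=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\qquad D_n=\frac1{n-1}\sum_{i=0}^{n-2}X_i\otimes X_{i+1}.$$
All four belong to $\mathcal L(\widetilde H,B)$.

Let $(\lambda_j,\phi_j)$ and $(\lambda_{n,j},\phi_{n,j})$ be the eigenvalues, in decreasing order, and orthonormal eigenvectors of $C$ and $C_n$ in $\widetilde H$. (In [RA], $\lambda_j$ is written $C_j$.) Eigenvectors with positive eigenvalue lie in $B$. Put
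$$\Pi_k=\sum_{j\le k}\phi_j\otimes\phi_j,\qquad \widetilde\Pi_k=\sum_{j\le k}\phi_{n,j}\otimes\phi_{n,j}.$$
When $\lambda_{n,k}>0$, the componentwise estimator is
$$\widetilde\rho_k=\widetilde\Pi_kD_n\widetilde G_k,\qquad\text{where}\quad \widetilde G_k=\sum_{j\le k}\lambda_{n,j}^{-1}\,\phi_{n,j}\otimes\phi_{n,j}.$$

Throughout, $\rho$ extends to a bounded operator on $\widetilde H$, and $\{\phi_j\}$ is complete in $\widetilde H$. Both conventions are in force in [RA], where $|\rho|$ enters the formula for $Q_n$, and elements of $\widetilde H$ are expanded in the $\phi_j$.

Two classical inequalities will be used.

* *Weyl's inequality* [Bosq, 2000, Lemma 4.2]. We have $\sup_j|\lambda_{n,j}-\lambda_j|\le|C_n-C|$.
* *The bounded differences inequality* [McDiarmid, 1989]. Let $f$ be a measurable real function of $n$ independent variables, which changes by at most $d$ when any one of them is altered. Then $\mathrm P(f\ge\mathrm Ef+v)\le\exp\{-2v^2/(nd^2)\}$ for $v>0$.

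## 3. Main assumptions and preliminary results

The labels follow those of [RA].

**Assumption A1.** $\|X_0\|$ is a.s. bounded, and $\lambda_1>\lambda_2>\dots>0$.

**Assumption A2.** The truncation orders satisfy $k_n\to\infty$ and $\lambda_{n,k_n}>0$ a.s.

**Assumption A3.** $\|\rho-\Pi_k\rho\|\to0$ as $k\to\infty$.

**Assumption A5′.** (a) $\sigma^2=\sum_m\mathrm E\,F_m(X_0)^2<\infty$; (b) $\kappa=\sup_k\|\Pi_k\|<\infty$.

**Remark 3.1.** The hypotheses of [RA] imply these assumptions. They include A1–A3, and their Assumption A5 requires
$$A=\sum_j\sum_mF_m(\phi_j)^2<\infty.$$
Each $F_m$ is continuous for $|\cdot|$, so $\mathrm E\,F_m(X_0)^2=\sum_j\lambda_jF_m(\phi_j)^2$, and $\sigma^2\le\lambda_1A$. The Cauchy–Schwarz inequality gives $|F_m(\Pi_kx)|\le A^{1/2}|x|$, so $\kappa\le A^{1/2}$. Their Assumption A4, and their additional conditions on $k_n$ and on the empirical eigenvectors, are not needed.

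**Remark 3.2.** Some weakening of A5 is necessary. Indeed, $\sum_mF_m(\phi_j)^2\ge|\phi_j|^2=1$ for every $j$, so $A<\infty$ cannot hold in infinite dimension. Our proof makes no use of this fact, and Section 6 gives an infinite-dimensional model satisfying all the assumptions above.

Under A1, the number $M_0=(1+\|\rho\|)\operatorname{ess\,sup}\|X_0\|$ bounds every $\|X_i\|$ and $\|\varepsilon_i\|$ a.s. Set
$$M=RM_0,\qquad r=\max(1,|\rho|),\qquad g_k=\lambda_k-\lambda_{k+1},\qquad L_k=M\lambda_k^{-1/2},$$
$$\delta_n=\max\big(\|C_n-C\|_*,\ \|D_n-D\|_*\big).$$
Note that $g_k\le\lambda_k$, and that $L_k\ge1$ because $\lambda_k\le\mathrm E|X_0|^2\le M^2$.

**Lemma 3.1.** *Under A1 and A5′(a), there is a constant $c_0$ such that*
$$\mathrm P(\delta_n\ge u)\le2\exp(-nu^2/c_0),\qquad u>0,\ n\ge2.$$

**Lemma 3.2.** *Under A1, if $\delta_n\le g_k/2$, then $\lambda_{n,k}>0$ and*
$$\|\widetilde\rho_k-\Pi_k\rho\Pi_k\|_*\le36\,rL_k\,\delta_n/g_k.$$

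**Lemma 3.3.** *Under A1, A3 and A5′(b), $b_k=\|\rho-\Pi_k\rho\Pi_k\|\to0$ as $k\to\infty$.*

## 4. Proofs of Lemmas

### Proof of Lemma 3.1

*The mean.* For $T\in\mathcal L(\widetilde H,B)$, identify the functional $F_m\circ T$ with a vector of $\widetilde H$. Then
$$\|T\|_*^2=\sup_m|F_m\circ T|^2\le\sum_m|F_m\circ T|^2.\tag{3}$$
Let $\ell\in\{0,1\}$ and $N=n-\ell$. By (1), the operator $C_n-C$ (for $\ell=0$) or $D_n-D$ (for $\ell=1$) is the absolutely convergent series $\sum_{a,b\ge0}\rho^bW_{a,b}$, where
$$W_{a,b}=\frac1N\sum_{i=0}^{N-1}(Z_i-\mathrm EZ_i),\qquad Z_i=(\rho^a\varepsilon_{i-a})\otimes\varepsilon_{i+\ell-b}.$$

For fixed $a,b,m$, the vectors $F_m\circ Z_i=F_m(\varepsilon_{i+\ell-b})\,\rho^a\varepsilon_{i-a}$ are, after centring, orthogonal in $L^2(\Omega;\widetilde H)$. If $a=b-\ell$, they are independent. Otherwise they are already centred, and the inner product of two distinct terms is linear in the innovation of largest index, which occurs only once.

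Moreover, $\mathrm E\,F_m(\varepsilon_0)^2\le\mathrm E\,F_m(X_0)^2$, since $\varepsilon_0$ and $\rho X_{-1}$ are independent and centred. Thus (3) gives
$$\mathrm E\|W_{a,b}\|_*^2\le\|\rho^a\|^2M_0^2\sigma^2/N.$$
Taking square roots and summing over $a$, $b$ and $\ell$,
$$\mathrm E\delta_n\le R^2M_0\sigma\big(n^{-1/2}+(n-1)^{-1/2}\big)\le3RM\sigma/\sqrt n.\tag{4}$$

*The deviation.* Regard $\delta_n$ as a function of the independent variables $(\xi_0,\dots,\xi_{n-1})=(X_0,\varepsilon_1,\dots,\varepsilon_{n-1})$, each ranging over the ball of radius $M_0$. Since $X_i=\sum_{l=0}^i\rho^{i-l}\xi_l$, we always have $\|X_i\|\le M$. Altering one $\xi_l$ produces a path $(X_i')$ with $\sum_i\|X_i-X_i'\|\le2M$. On the ball of radius $M$,
$$\|x\otimes y-x'\otimes y'\|_*\le M\big(\|x-x'\|+\|y-y'\|\big),$$
so $\delta_n$ changes by at most $4M^2/(n-1)\le8M^2/n$.

Take $c_0=128M^4+72R^2M^2\sigma^2$. If $u\ge6RM\sigma/\sqrt n$, then (4) and the bounded differences inequality, with $v=u/2$, give
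$$\mathrm P(\delta_n\ge u)\le\exp\{-nu^2/(128M^4)\}.$$
For smaller $u$, the asserted bound is at least $2e^{-1/2}>1$. ∎

### Proof of Lemma 3.2

Write $\lambda=\lambda_k$ and $\delta=\delta_n$, and drop the index $k$ from $g$, $L$ and the operators. Put $G=\sum_{j\le k}\lambda_j^{-1}\phi_j\otimes\phi_j$, so that $\Pi=CG$ and $\widetilde\Pi=C_n\widetilde G$. For $h\in\widetilde H$,
$$\|Ch\|\le M\,\mathrm E|\langle X_0,h\rangle|\le M|C^{1/2}h|.$$
Applying this to $Gh$ and to $(I-\Pi)h$ yields
$$\|\Pi\|_*\le L,\qquad\|C(I-\Pi)\|_*\le M\lambda^{1/2}=L\lambda.\tag{5}$$
By Weyl's inequality,
$$\lambda_{n,k}-\lambda_{k+1}\ge g/2,\qquad\lambda_k-\lambda_{n,k+1}\ge g/2,\tag{6}$$
and $\lambda_{n,k}\ge\lambda/2>0$, so that
$$|\widetilde G|\le2/\lambda\le2/g.\tag{7}$$

Consider $S=(I-\Pi)\widetilde\Pi=(I-\Pi)C_n\widetilde G$. Since $C$ commutes with $\Pi$, and $\widetilde G=\widetilde\Pi\widetilde G$,
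$$S=(I-\Pi)(C_n-C)\widetilde G+C(I-\Pi)\,S\,\widetilde G.\tag{8}$$

We use (8) in two norms. In $\mathcal L(\widetilde H)$, it gives $\lambda_{n,k}|S|\le\delta+\lambda_{k+1}|S|$, so $|S|\le2\delta/g$ by (6). Exchanging the roles of $C$ and $C_n$ gives $|(I-\widetilde\Pi)\Pi|\le2\delta/g$, and the adjoint $\Pi(I-\widetilde\Pi)$ has the same norm. Hence
$$|\widetilde\Pi-\Pi|=|S-\Pi(I-\widetilde\Pi)|\le4\delta/g.$$
In $\mathcal L(\widetilde H,B)$, identity (8), together with (2), (5), (7) and $\|I-\Pi\|\le2L$, gives
$$\|S\|_*\le\Big(2L\delta+L\lambda\,\frac{2\delta}g\Big)\frac2\lambda\le\frac{8L\delta}g.\tag{9}$$

Next, because $D=\rho C$,
$$\widetilde\rho=\widetilde\Pi\rho\widetilde\Pi+\widetilde\Pi\big[(D_n-D)-\rho(C_n-C)\big]\widetilde G.\tag{10}$$
By (7), the last term has norm at most $4r\delta/g\le2r$ in $\mathcal L(\widetilde H)$. Therefore,
$$|\widetilde\rho|\le3r,\qquad|\widetilde\rho-\Pi\rho\Pi|\le2r|\widetilde\Pi-\Pi|+4r\delta/g\le12r\delta/g.$$
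Finally, $\widetilde\rho=\widetilde\Pi\widetilde\rho$ implies
$$\widetilde\rho-\Pi\rho\Pi=\Pi(\widetilde\rho-\Pi\rho\Pi)+S\widetilde\rho.$$
By (5) and (9), the norm $\|\cdot\|_*$ of the right-hand side is at most
$$L\cdot\frac{12r\delta}g+\frac{8L\delta}g\cdot3r=\frac{36\,rL\delta}g.\qquad∎$$

### Proof of Lemma 3.3

The isometry $x\mapsto(\sqrt{t_m}F_m(x))_m$, from $(B,|\cdot|)$ into $\ell^2$, sends the unit ball of $B$ into the compact set $\{z:|z_m|\le\sqrt{t_m}\text{ for all }m\}$. This ball is therefore relatively compact in $\widetilde H$. The contractions $I-\Pi_k$ tend to zero pointwise on $\widetilde H$, hence uniformly on compact sets. Thus
$$\omega_k=\sup_{\|x\|\le1}|x-\Pi_kx|\to0.$$
For any $p\ge1$, splitting $\rho=(\rho-\Pi_p\rho)+\Pi_p\rho$ gives
$$\|\rho(I-\Pi_k)\|\le(1+\kappa)\|\rho-\Pi_p\rho\|+\|\Pi_p\|_*\,r\,\omega_k.$$
Letting $k\to\infty$ and then $p\to\infty$, we obtain $\|\rho(I-\Pi_k)\|\to0$ from A3. Consequently,
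$$b_k\le\|\rho-\Pi_k\rho\|+\kappa\|\rho(I-\Pi_k)\|\to0.\qquad∎$$

## 5. ARB(1) estimation and prediction: strong consistency

As in [RA], let $a_1=2\sqrt2/g_1$, and $a_j=2\sqrt2\max(1/g_{j-1},1/g_j)$ for $j\ge2$.

**Theorem 5.1.** *Assume A1–A3 and A5′, and put $c=(72rM)^2c_0$. For every $\eta>0$, there is a constant $\mathcal K=\mathcal K(\eta)$ such that, for all $n\ge2$,*
$$\mathrm P\big(\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\ge\eta\big)\le\mathcal K\exp\Big(-\frac{n\eta^2}{Q_n}\Big),\tag{11}$$
*where*
$$Q_n=\frac{c}{\lambda_{k_n}g_{k_n}^2}\le\frac{c\lambda_1}8\Big(\lambda_{k_n}^{-1}k_n\sum_{j=1}^{k_n}a_j\Big)^2.\tag{12}$$
*For $n\ge n_0(\eta)$, one can take $\mathcal K=2$. Moreover, $\|\widetilde\rho_{k_n}-\rho\|_{\mathcal L(B)}\to0$ a.s. whenever*
$$\lambda_{k_n}^{-1/2}g_{k_n}^{-1}=o\big(\sqrt{n/\ln n}\big).\tag{13}$$
*In particular, this holds under the condition of [RA], namely $k_n\lambda_{k_n}^{-1}\sum_{j\le k_n}a_j=o(\sqrt{n/\ln n})$.*

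**Proof.** Fix $\eta>0$ and write $k=k_n$. Since $b_k\to0$ by Lemma 3.3, and $L_k\to\infty$, there is $n_0$ such that $b_k\le\eta/2$ and $36rL_k\ge\eta$ for $n\ge n_0$. For these $n$,
$$u=\frac{\eta g_k}{72rL_k}\le\frac{g_k}2.$$
On the event $\{\delta_n<u\}$, Lemma 3.2 and (2) give $\|\widetilde\rho_k-\rho\|<\eta/2+b_k\le\eta$. By Lemma 3.1, the complementary event has probability at most
$$2\exp(-nu^2/c_0)=2\exp(-n\eta^2/Q_n).$$
Enlarging the factor $2$ covers the finitely many $n<n_0$, and proves (11).

The inequality in (12) follows from $a_k^2\ge8/g_k^2$ and $\lambda_k\le\lambda_1$. It also shows that the condition of [RA] implies (13). Under (13), $n/(Q_n\ln n)\to\infty$, so the bound (11) is summable for every $\eta>0$. The Borel–Cantelli lemma completes the proof. ∎

**Corollary 5.1.** *Under the assumptions of Theorem 5.1 and condition (13), $\|\widetilde\rho_{k_n}(X_n)-\rho(X_n)\|\to0$ a.s.*

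Indeed, this error is at most $M\|\widetilde\rho_{k_n}-\rho\|$.

**Remark 5.1.** In [RA], the quantity $Q_n$ depends on $\eta$. In that format, one can keep $\mathcal K=2$ for all $n$ by enlarging the finitely many $Q_n$ with $n<n_0(\eta)$. Example 6.1 shows that some dependence on $\eta$ is unavoidable.

## 6. Examples: wavelet coefficient spaces

These examples are not used in the proof. Let $B=c_0$, with unit vectors $e_m$ and coordinate functionals $F_m$. Through wavelet coefficients, this is the closed span of the wavelets in the Besov space $B^0_{\infty,\infty}([0,1])$ considered in [RA]. The vectors $v_m=t_m^{-1/2}e_m$ form an orthonormal basis of $\widetilde H$.

Let the $\zeta_{n,j}$ be independent and uniform on $[-\sqrt3,\sqrt3]$. In both examples, the matrix $(\langle X_i,\phi_j\rangle)_{0\le i<k,\,1\le j\le k}$ has a density, so $\lambda_{n,k}>0$ a.s. for $k\le n$.

**Example 6.1 (the assumptions can be met).** Take $t_j=6/(\pi j)^2$ and
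$$\rho e_j=\frac{e_j}{j+1},\qquad\varepsilon_n=\sum_j\frac{\sqrt{1-(j+1)^{-2}}}j\,\zeta_{n,j}e_j.$$
The coordinates of $X_0$ are independent, with variances $j^{-2}$. Hence $\phi_j=v_j$, $\lambda_j=6/(\pi^2j^4)$ and $\kappa=1$, and A1, A3 and A5′ hold. Here $Q_n$ has order $k_n^{14}$, whereas the bound stated in [RA] has order $k_n^{22}$.

Since $\widetilde\rho_k$ has rank at most $k$, it annihilates a nonzero vector in the span of $e_1,\dots,e_{k+1}$. Thus $\|\widetilde\rho_k-\rho\|\ge1/(k+2)$. Taking $k_n=\lceil\ln n\rceil$ and $\eta=1/(k_n+2)$ shows that (11), with either order of $Q_n$, cannot hold with all constants independent of $\eta$.

**Example 6.2 (A5′(b) cannot be omitted).** Take $t_m$ proportional to $(m!)^{-4}$, and put $s_j=2^{-j}t_{j+1}$. Define
$$\phi_{2l-1}=\frac{v_{2l-1}+v_{2l}}{\sqrt2},\qquad\phi_{2l}=\frac{v_{2l-1}-v_{2l}}{\sqrt2},$$
$$\rho=\sum_{l\ge1}\frac1l\,v_{2l}\otimes\phi_{2l-1},\qquad\varepsilon_n=\sum_js_j\zeta_{n,j}\phi_j.$$
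The process is bounded and splits into independent two-dimensional blocks. We have $|\rho|=1$, and the $l$th block of $\rho$ has norm $1/(l\sqrt2)$ in $\mathcal L(B)$.

The equation $C=\rho C\rho^*+\mathrm E(\varepsilon_0\otimes\varepsilon_0)$ shows that the $\phi_j$ are the eigenvectors of $C$, with
$$\lambda_{2l}=s_{2l}^2,\qquad\lambda_{2l-1}=s_{2l-1}^2+\frac{\lambda_{2l-1}+\lambda_{2l}}{2l^2}.$$
Hence $s_j^2\le\lambda_j\le3s_j^2$, and A1, A3 and A5′(a) hold. However, for $k=2l-1$,
$$\rho e_k=0,\qquad\|\Pi_k\rho\Pi_ke_k\|=\frac{\sqrt{t_k/t_{k+1}}}{2\sqrt2\,l}=\sqrt2\,l.$$
Let $k_n\to\infty$ through odd integers, slowly enough for (13). As in the proof of Theorem 5.1, Lemmas 3.1 and 3.2 give $\|\widetilde\rho_{k_n}-\Pi_{k_n}\rho\Pi_{k_n}\|\to0$ a.s. Therefore $\|\widetilde\rho_{k_n}-\rho\|\to\infty$ a.s.

## 7. Final comments

The proof separates two roles played by Assumption A5 in [RA]. Part (a) of A5′ reads $\sum_j\lambda_j\sum_mF_m(\phi_j)^2<\infty$. This is the Hilbert–Schmidt embedding of the reproducing kernel Hilbert space that [RA] describe in words, and it controls the random error. Part (b) is used only for the bias.

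Under A1, A2, A5′(a) and (13), the estimator is therefore strongly consistent in $\mathcal L(B)$ if and only if $\|\rho-\Pi_{k_n}\rho\Pi_{k_n}\|\to0$. In a given model, a direct check of this deterministic limit can replace both A3 and A5′(b).
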